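# Opial's theorem without common fixed points

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the iteration $x_{k+1}=U_kx_k$ in a Hilbert space for nonexpansive operators which need not have a common fixed point. We suppose that $U_k$ depends continuously on a uniformly recurrent (e.g., almost periodic) phase, and that one trajectory is bounded. Without assuming compactness of the iterates, we prove that some trajectory is a norm continuous function of the phase. If the operators are averaged with a common constant, every trajectory is weakly asymptotic to one of this kind. For general nonexpansive operators this happens exactly under a relative form of asymptotic regularity. If the phase is not uniformly recurrent, both existence and convergence fail for suitable operators on an interval. We apply the results to projection methods with variable parameters for inconsistent problems. We also show that a maximal monotone evolution equation with almost periodic forcing has an almost periodic solution whenever it has a bounded one, although in $\mathbb R^{11}$ a bounded solution need not be asymptotically almost periodic.

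**Keywords:** nonexpansive operators, weak convergence, uniform recurrence, almost periodicity, inconsistent feasibility problems.

## 1. Introduction

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $\mathcal H$. By the theorem of Opial (1967), the iterates of a nonexpansive and asymptotically regular operator $U:C\to C$ with a fixed point converge weakly. Cegielski (2007) extended this theorem to recurrences $x_{k+1}=U_kx_k$ which are Fejér monotone with respect to a common set of fixed points.

For inconsistent problems such a set is usually missing. In the simultaneous projection method, for instance, the fixed points move when the weights change, and in the inconsistent case Cegielski (2007, Example 1) keeps the weights constant. The question is what replaces the limit point when the operators have no fixed point in common.

For a periodic sequence $(U_k)$ the answer is a limit cycle, found by composing the operators over one period. See Gubin, Polyak, Raik (1967) for projections and Baillon, Haraux (1977) for evolution equations. For aperiodic sequences there is no such composition, and the closest results known to us are the following.

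- Almost periodic trajectories of almost periodic nonexpansive processes have been obtained from a *relatively compact* trajectory (Ishii, 1982; see also Levitan, Zhikov, 1982).
- A *bounded* trajectory gives a continuous invariant section for translations of the line (Gottschalk, Hedlund, 1955) and for affine isometries of a Hilbert space (Coronel, Navas, Ponce, 2013), when these are driven by a minimal dynamical system.
- For independent, identically distributed averaged operators in $\mathbb R^n$ with an invariant measure, the iterates converge in distribution (Hermer, Luke, Sturm, 2022).

In Section 2 we show that, for a uniformly recurrent phase, boundedness suffices for arbitrary nonexpansive operators. We prove the corresponding form of Opial's theorem and show that uniform recurrence cannot be weakened. Section 3 treats projection methods. In Section 4 we extend the convergence theorem of Baillon and Haraux to almost periodic forcing, assuming a bounded solution. An example marking the limit of this extension gives a negative answer to a question listed in Haraux (2015).

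## 2. Main result

Let $(\Omega,d)$ be a compact metric space, whose points we call *phases*, and let $\sigma:\Omega\to\Omega$ be a homeomorphism. We say that $\sigma$ is *minimal* if $\Omega$ is the only nonempty closed set $F$ with $\sigma F\subset F$. Equivalently, every forward orbit is dense. A phase $\omega$ is *uniformly recurrent* if, for every neighbourhood $V$ of $\omega$, the set $\{k\ge0:\sigma^k\omega\in V\}$ has bounded gaps. By Birkhoff's theorem, this holds if and only if $\sigma$ is minimal on the closure of the forward orbit of $\omega$ (see Furstenberg, 1981, Chapter 1).

A family of nonexpansive operators $U_\omega:C\to C$, $\omega\in\Omega$, is *continuous* if $\omega\mapsto U_\omega x$ is norm continuous for each $x\in C$. For $x_1\in C$ and $\omega_1\in\Omega$, the recurrence

$$x_{k+1}=U_{\omega_k}x_k,\qquad \omega_{k+1}=\sigma\omega_k \tag{1}$$

defines a *trajectory* $(x_k)$. An *invariant section* is a norm continuous map $\varphi:\Omega\to C$ such that
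$$\varphi(\sigma\omega)=U_\omega\varphi(\omega)\quad\text{for all }\omega\in\Omega .$$
It is a fixed point if $\Omega$ is a singleton, and a cycle if $\Omega$ is one periodic orbit.

We say that $(x_k)$ is *relatively asymptotically regular* if the steps $x_{k_i+1}-x_{k_i}$ converge weakly whenever $k_i\to\infty$ and $(\omega_{k_i})$ converges. The family is *uniformly averaged* if there is $\nu>0$ such that

$$\|U_\omega x-U_\omega y\|^2\le\|x-y\|^2-\nu\|(U_\omega x-x)-(U_\omega y-y)\|^2 \tag{2}$$

for all $\omega\in\Omega$ and $x,y\in C$. Weak convergence is denoted by $\rightharpoonup$.

**THEOREM 1** *Let $\sigma$ be minimal and let $(U_\omega)$ be a continuous family of nonexpansive operators which has a bounded trajectory. Then:*

(i) *There exists an invariant section, and all trajectories are bounded.*

(ii) *A trajectory satisfies*
$$x_k-\varphi(\omega_k)\rightharpoonup0\quad\text{for some invariant section }\varphi \tag{3}$$
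*if and only if it is relatively asymptotically regular.*

(iii) *If the family is uniformly averaged, then* (3) *holds for every $x_1\in C$ and every $\omega_1\in\Omega$, and any two invariant sections differ by a constant vector.*

**REMARK 1** Let $\Omega$ be a singleton. Then (i) is the fixed point theorem for bounded orbits (Browder, Petryshyn, 1966). Part (ii) is Opial's theorem in the sharper form of Bruck (1978), because the steps of a bounded sequence can converge weakly only to zero. Part (iii) is the Krasnoselskii–Mann theorem. Already in this case the convergence need not be strong (Genel, Lindenstrauss, 1975; see also Bauschke, Tung, 2026).

The proof uses asymptotic centres (Opial, 1967; Edelstein, 1972; cf. Cegielski, 2007, Lemma 3). Centres and semicontinuity arguments also occur in Coronel, Navas, Ponce (2013). A nonlinear operator need not preserve weak limits, so we do not take the centre of a set of cluster points. Instead we localize the asymptotic centre of the sequence itself at each phase.

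In the next three lemmas the assumptions of Theorem 1 are in force.

**LEMMA 1** *If $r:\Omega\to\mathbb R$ is upper semicontinuous and $r(\sigma\omega)\le r(\omega)$ for all $\omega$, then $r$ is constant.*

*Proof.* Let $a$ be a value of $r$. The set $F=\{r\ge a\}$ is nonempty and closed, and $\sigma^{-1}F\subset F$. Hence $\bigcap_{n\ge0}\sigma^{-n}F$ is nonempty, closed and invariant under $\sigma$. By minimality, $F=\Omega$. This holds for every value $a$, so $r$ is constant. ■

We shall use the following consequence of nonexpansivity and continuity. If $\omega_{k_i}\to\omega$ and $c\in C$, then

$$\|x_{k_i+1}-U_\omega c\|\le\|x_{k_i}-c\|+\|U_{\omega_{k_i}}c-U_\omega c\|=\|x_{k_i}-c\|+o(1). \tag{4}$$

**LEMMA 2** *There exists an invariant section.*

*Proof.* Let $(x_k)$ be a bounded trajectory. For $\omega\in\Omega$ and $c\in C$ put
$$\rho_n(\omega,c)=\sup\{\|x_k-c\|^2:\ k\ge n,\ d(\omega_k,\omega)<1/n\},\qquad \rho(\omega,c)=\lim_n\rho_n(\omega,c).$$
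The suprema are taken over nonempty sets, since every tail of $(\omega_k)$ is dense, and they do not increase with $n$. The function $\rho$ has three properties.

(a) *It is upper semicontinuous in $\omega$.* Indeed, $d(\omega',\omega)<1/n$ implies $\rho(\omega',c)\le\rho_n(\omega,c)$.

(b) *It is continuous in $c$, and*
$$\rho\Big(\omega,\frac{c+c'}2\Big)\le\frac{\rho(\omega,c)+\rho(\omega,c')}2-\frac{\|c-c'\|^2}4 .$$
Indeed, $\sqrt{\rho(\omega,\cdot)}$ is $1$-Lipschitz, and the inequality follows from the parallelogram law.

(c) *It satisfies $\rho(\sigma\omega,U_\omega c)\le\rho(\omega,c)$.* To see this, choose $k_i\to\infty$ with $\omega_{k_i+1}\to\sigma\omega$ and $\|x_{k_i+1}-U_\omega c\|^2\to\rho(\sigma\omega,U_\omega c)$. Then $\omega_{k_i}\to\omega$, and (4) applies.

Let $r(\omega)=\inf_{c\in C}\rho(\omega,c)$. By (b), every minimizing sequence is a Cauchy sequence. So the infimum is attained at a unique point $\varphi(\omega)\in C$, and (b) gives

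$$\|c-\varphi(\omega)\|^2\le2\big(\rho(\omega,c)-r(\omega)\big),\qquad c\in C. \tag{5}$$

By (a), $r$ is an infimum of upper semicontinuous functions, and hence is upper semicontinuous. By (c), $r(\sigma\omega)\le r(\omega)$. Lemma 1 shows that $r$ is constant.

Now (c) gives $\rho(\sigma\omega,U_\omega\varphi(\omega))\le r$, and therefore $U_\omega\varphi(\omega)=\varphi(\sigma\omega)$. Finally, by (5) and (a),
$$\limsup_{\omega'\to\omega}\|\varphi(\omega)-\varphi(\omega')\|^2\le2\limsup_{\omega'\to\omega}\big(\rho(\omega',\varphi(\omega))-r\big)\le0 .$$
Thus $\varphi$ is norm continuous. ■

For every invariant section $\varphi$ and every trajectory, nonexpansivity gives

$$\|x_{k+1}-\varphi(\omega_{k+1})\|\le\|x_k-\varphi(\omega_k)\|. \tag{6}$$

This replaces Fejér monotonicity. The next lemma replaces the demiclosedness principle.

**LEMMA 3** *Let $(x_k)$ be a trajectory and let $\psi:\Omega\to C$ be weakly continuous. Suppose that for every $\omega$ there are $k_i\to\infty$ with*
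$$\omega_{k_i}\to\omega,\qquad x_{k_i}\rightharpoonup\psi(\omega),\qquad x_{k_i+1}\rightharpoonup\psi(\sigma\omega).$$
*Then $\psi$ is an invariant section.*

*Proof.* Take an invariant section $\varphi_0$. By (6), the limit $R=\lim_k\|x_k-\varphi_0(\omega_k)\|$ exists. The function
$$s(\omega)=R^2-\|\psi(\omega)-\varphi_0(\omega)\|^2$$
is upper semicontinuous, because the norm is weakly lower semicontinuous.

Fix $\omega$ and the corresponding $(k_i)$. For every $c\in\mathcal H$, weak convergence gives
$$\|x_{k_i}-c\|^2=\|x_{k_i}-\psi(\omega)\|^2+\|\psi(\omega)-c\|^2+o(1).$$
The choice $c=\varphi_0(\omega)$ shows that the first term on the right tends to $s(\omega)$. The same statements hold with $k_i+1$ and $\sigma\omega$ in place of $k_i$ and $\omega$. Hence (4), with $c=\psi(\omega)$, yields
$$s(\sigma\omega)+\|\psi(\sigma\omega)-U_\omega\psi(\omega)\|^2\le s(\omega).$$
By Lemma 1, $s$ is constant. Consequently, $\psi(\sigma\omega)=U_\omega\psi(\omega)$. Moreover, $\psi-\varphi_0$ is weakly continuous and has constant norm, so it is norm continuous. ■

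*Proof of Theorem 1.* (i) This follows from Lemma 2 and (6).

(ii) Suppose that (3) holds. If $k_i\to\infty$ and $\omega_{k_i}\to\omega$, then $x_{k_i+1}-x_{k_i}\rightharpoonup\varphi(\sigma\omega)-\varphi(\omega)$. So the condition is necessary.

Conversely, let $(x_k)$ be relatively asymptotically regular. By interlacing two sequences of indices, we see that the weak limit of $x_{k_i+1}-x_{k_i}$ depends only on $\omega=\lim_i\omega_{k_i}$. Denote it by $v(\omega)$.

The map $v:\Omega\to\mathcal H$ is weakly continuous. Indeed, let $\omega^n\to\omega$ and $e\in\mathcal H$. Choose $k_n\ge n$ with
$$d(\omega_{k_n},\omega^n)<1/n,\qquad|\langle x_{k_n+1}-x_{k_n}-v(\omega^n),e\rangle|<1/n .$$
Then $\omega_{k_n}\to\omega$, and so $\langle v(\omega^n),e\rangle\to\langle v(\omega),e\rangle$.

Let $K\subset C$ be the closed convex hull of the trajectory, with the weak topology. It is bounded and separable, hence compact and metrizable. Let $L\subset\Omega\times K$ be the compact set of cluster points of $(\omega_k,x_k)$. The continuous map
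$$S(\omega,c)=(\sigma\omega,c+v(\omega))$$
takes $L$ into $L$. We claim that every point of $L$ lies on the graph of an invariant section $\psi$ such that

$$\psi(\sigma\omega)-\psi(\omega)=v(\omega),\qquad\omega\in\Omega. \tag{7}$$

Let $M\subset L$ be the closure of the forward $S$-orbit of the given point. Then $SM\subset M$, and $M$ projects onto $\Omega$ by minimality. For $e\in\mathcal H$ consider the operators $t\mapsto t+\langle v(\omega),e\rangle$ on $\mathbb R$. They have a bounded trajectory, obtained from this $S$-orbit. Lemma 2, applied to them, gives a continuous function $g_e$ with
$$g_e(\sigma\omega)=g_e(\omega)+\langle v(\omega),e\rangle .$$
The function $(\omega,c)\mapsto\langle c,e\rangle-g_e(\omega)$ is continuous and $S$-invariant, so it is constant on $M$. Since $e$ is arbitrary, $M$ is the graph of a weakly continuous map $\psi$. The inclusion $SM\subset M$ gives (7). As $M\subset L$, the assumptions of Lemma 3 are satisfied, and the claim follows.

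The difference of two continuous solutions of (7) is $\sigma$-invariant, and hence constant. Fix one invariant section $\psi$ satisfying (7), and put $y_k=x_k-\psi(\omega_k)$. Let $y$ be a weak cluster point of $(y_k)$. Passing to a subsequence along which the phases converge, we find $\omega$ with $(\omega,\psi(\omega)+y)\in L$. By the claim, $\psi+y$ is an invariant section. By (6), $\|y_k-y\|$ converges.

If $y'$ is another weak cluster point, it follows that $\langle y_k,y-y'\rangle$ converges. Its limit equals both $\langle y,y-y'\rangle$ and $\langle y',y-y'\rangle$, so $y=y'$. Thus $y_k\rightharpoonup y$, and (3) holds with $\varphi=\psi+y$.

(iii) Let $\varphi_0$ be an invariant section and let $y_k=x_k-\varphi_0(\omega_k)$. By (2),
$$\nu\|y_{k+1}-y_k\|^2\le\|y_k\|^2-\|y_{k+1}\|^2 .$$
Hence $y_{k+1}-y_k\to0$. Since $\varphi_0$ is continuous, $(x_k)$ is relatively asymptotically regular, and (ii) applies.

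If $\varphi,\psi$ are invariant sections, then $\|\varphi-\psi\|$ is constant by Lemma 1. Now (2) shows that $\varphi-\psi$ is $\sigma$-invariant, and therefore constant. ■

**REMARK 2** Part (i) also holds in uniformly convex Banach spaces. The proofs of (a), (c) and the constancy of $r$ do not change. Given $\varepsilon>0$, there is $\eta>0$, independent of $\omega$, such that $\{c\in C:\rho(\omega,c)<r+\eta\}$ has diameter at most $\varepsilon$. For $r=0$ this follows from the triangle inequality. For $r>0$ it follows from uniform convexity, since otherwise some midpoint would have $\rho<r$. This fact replaces (5).

Theorem 1 applies to every uniformly recurrent phase, after restriction to the closure of its orbit. No other phase has this property.

**THEOREM 2** *Let $\sigma$ be a homeomorphism of a compact metric space $\Omega$, and suppose that $\omega_1$ is not uniformly recurrent. Then there is a continuous family of firmly nonexpansive operators on $C=[0,1]$ with the following property. For no $x_1\in C$ and no continuous function $\varphi$ on the closure of $\{\omega_k:k\ge1\}$ does $x_k-\varphi(\omega_k)$ tend to zero. In particular, there is no invariant section.*

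*Proof.* The set of cluster points of $(\omega_k)$ contains a nonempty closed set $M=\sigma M$ on which $\sigma$ is minimal. No $\omega_k$ belongs to $M$, since otherwise $\omega_1\in M$ would be uniformly recurrent. Thus $\delta_k=\operatorname{dist}(\omega_k,M)>0$.

Fix $\omega^*\in M$. For fixed $i$, if $\omega_k$ is close to $\omega^*$, then $\omega_{k-i}$ is close to $\sigma^{-i}\omega^*\in M$. We can therefore choose inductively $k_j>j$ such that $d(\omega_{k_j},\omega^*)<1/j$ and the finite sets $D_j=\{\delta_k:k_j-j\le k<k_j\}$ satisfy
$$\max D_j<1/j,\qquad\max D_{j+1}<\min D_j .$$
Linear interpolation gives a continuous function $b$ on $[0,\infty)$ with $b(0)=0$ and $b=(-1)^j/j$ on $D_j$. The operators
$$U_\omega x=P_{[0,1]}\big(x+b(\operatorname{dist}(\omega,M))\big)$$
are firmly nonexpansive, i.e., they satisfy (2) with $\nu=1$. Whatever $x_1$ is, the $j$ steps preceding $k_j$ give $x_{k_j}=1$ for even $j$ and $x_{k_j}=0$ for odd $j$. On the other hand, $\varphi(\omega_{k_j})\to\varphi(\omega^*)$ for every continuous $\varphi$. ■

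We now restate Theorem 1 for a given sequence of parameters. Let $(a_k)$ be a sequence in a compact metric space $(\Lambda,d)$. It is *uniformly recurrent* if, for all $\delta>0$ and $n\ge1$, the set
$$\{t\ge0:\ d(a_{k+t},a_k)\le\delta\ \text{ for }k=1,\dots,n\}$$
has bounded gaps. It is *almost periodic* if this remains true when the inequality is required for all $k\ge1$.

**COROLLARY 1** *Let $T_a:C\to C$, $a\in\Lambda$, be a continuous family of nonexpansive operators. Let $(a_k)$ be uniformly recurrent, and let the sequence $x_{k+1}=T_{a_k}x_k$ be bounded. Then there is a sequence $(p_k)\subset C$ with $p_{k+1}=T_{a_k}p_k$ such that:*

(a) *the set $\{p_k:k\ge1\}$ is relatively compact in norm;*

(b) *for every $\varepsilon>0$ there is $n$ such that $\|p_k-p_l\|<\varepsilon$ whenever $k,l>n$ and $d(a_{k-j},a_{l-j})<1/n$ for $j=1,\dots,n$;*

(c) *$(p_k)$ is almost periodic if $(a_k)$ is almost periodic.*

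*If the family is uniformly averaged, $(p_k)$ can be chosen so that $x_k-p_k\rightharpoonup0$. A change of $x_1$ then changes $(p_k)$ only by a constant vector.*

*Proof.* Let $Y\subset\Lambda^{\mathbb N}$ be the closure of the set of shifts of $(a_k)$ in the product topology. By Birkhoff's theorem the one-sided shift is minimal on $Y$, and hence onto.

Let $\Omega$ consist of those $\omega\in\Lambda^{\mathbb Z}$ all of whose right tails belong to $Y$, and let $(\sigma\omega)(j)=\omega(j+1)$. This is a homeomorphism of a compact metrizable space. It is minimal, because the shifts of a tail of $\omega$ approximate every tail of any $\omega'\in\Omega$. Choose $\omega_1\in\Omega$ with $\omega_1(j)=a_{j+1}$ for $j\ge0$, and put $U_\omega=T_{\omega(0)}$. Theorem 1 gives $p_k=\varphi(\omega_k)$, property (a) and the last two assertions.

Suppose that $\omega(j)=\omega'(j)$ for all $j<0$. Nonexpansivity and the uniform continuity of $\varphi$ give
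$$\|\varphi(\omega)-\varphi(\omega')\|\le\|\varphi(\sigma^{-n}\omega)-\varphi(\sigma^{-n}\omega')\|\to0 .$$
If (b) failed for some $\varepsilon$, compactness would produce such a pair with $\|\varphi(\omega)-\varphi(\omega')\|\ge\varepsilon$. This proves (b).

Finally, if $d(a_{k+t},a_k)\le\delta$ for all $k$, then $d(\omega(j+t),\omega(j))\le\delta$ for all $\omega\in\Omega$ and $j\in\mathbb Z$. So (c) follows from the uniform continuity of $\varphi$. ■

## 3. Applications to convex feasibility problems

Let $C_1,\dots,C_m\subset\mathcal H$ be nonempty, closed and convex. Their intersection may be empty. We use two standard facts. If $T$ is firmly nonexpansive and $\mu\in[0,2-\varepsilon]$, then $I+\mu(T-I)$ satisfies (2) with $\nu=\varepsilon/2$. If two operators satisfy (2) with the constant $\nu$, their composition satisfies it with $\nu/2$.

**EXAMPLE 1** For $w=(w^1,\dots,w^m)$ in the standard simplex $\Delta_m$, the operator $P_w=\sum_iw^iP_{C_i}$ is firmly nonexpansive. Consider the simultaneous projection method

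$$x_{k+1}=x_k+\mu_k(P_{w_k}x_k-x_k), \tag{8}$$

where the sequence of pairs $(w_k,\mu_k)$ is uniformly recurrent in $\Delta_m\times[0,2-\varepsilon]$ and $\varepsilon\in(0,1)$. If $(x_k)$ is bounded, then all assertions of Corollary 1 hold. In particular, almost periodic weights and relaxation parameters give iterates which are weakly asymptotic to an almost periodic trajectory of (8).

Boundedness is automatic if $C_1$ is bounded and $\mu_kw_k^1>0$ for at least one $k$. Indeed, the reflections $R_i=2P_{C_i}-I$ are nonexpansive, $R_1+I$ has bounded range, and
$$I+\mu(P_w-I)=\Big(1-\frac\mu2-\frac{\mu w^1}2\Big)I+\frac\mu2\sum_{i>1}w^iR_i+\frac{\mu w^1}2(R_1+I).$$
Therefore, for some constant $B$,
$$\|x_{k+1}\|\le q_k\|x_k\|+B,\qquad q_k=\max\{1-\mu_kw_k^1,\,1-\varepsilon\}\le1 .$$
By uniform recurrence there are $q<1$ and $N$ such that any $N$ consecutive indices include one with $q_k\le q$. Hence $\|x_{k+N}\|\le q\|x_k\|+NB$, and $(x_k)$ is bounded.

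**EXAMPLE 2** Taking $\mu_k=1$ and vertices of $\Delta_m$ as weights, we obtain the sequential method
$$x_{k+1}=P_{C_{i_k}}x_k .$$
The control $(i_k)$ is uniformly recurrent if every block of indices which occurs in it recurs with bounded gaps. Besides the cyclic control, this covers the Thue–Morse and Toeplitz sequences. It also covers $i_k=1+\lfloor m\{k\gamma\}\rfloor$, where $\gamma$ is irrational and $\{\cdot\}$ is the fractional part.

Suppose that one of the sets used by such a control is bounded. By Example 1, $x_k-p_k\rightharpoonup0$ for a relatively compact trajectory $(p_k)$. By Corollary 1(b), $p_k$ is determined to any prescribed accuracy by a fixed number of the most recent indices. For the cyclic control, $(p_k)$ is a cycle, and we recover the weak convergence theorem of Gubin, Polyak, Raik (1967).

**EXAMPLE 3** Consider the CQ-method (Byrne, 2002) in tomography, with a new direction at each step. Let $\mathcal H=L^2(D)$, where $D$ is the unit disc, and let $C=\{x\in\mathcal H:0\le x\le1\}$. For $\theta\in\mathbb R/2\pi\mathbb Z$, let $A_\theta$ be the orthogonal projection onto the functions which depend only on $\xi_1\cos\theta+\xi_2\sin\theta$. Thus $A_\theta$ averages along parallel chords. The map $\theta\mapsto A_\theta x$ is continuous for each $x$, because rotations act continuously on $L^2(D)$.

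Let the data $b_\theta\in A_\theta\mathcal H$ depend continuously on $\theta$. The equations $A_\theta x=b_\theta$ need not have a common solution. For $\mu\in(0,2)$ and an angle $\gamma$ incommensurable with $\pi$, e.g., the golden angle, put
$$x_{k+1}=P_C\big(x_k-\mu(A_{\theta_k}x_k-b_{\theta_k})\big),\qquad\theta_{k+1}=\theta_k+\gamma .$$
The rotation by $\gamma$ is minimal, the family is uniformly averaged, and $C$ is bounded. So Theorem 1(iii) applies.

Here the invariant section is unique. Two sections differ by a constant $y$, and for every $\theta$,
$$\|y\|^2\le\|y-\mu A_\theta y\|^2=\|y\|^2-\mu(2-\mu)\|A_\theta y\|^2 .$$
Hence $A_\theta y=0$ for all $\theta$. Then the Fourier transform of $y$ vanishes, so $y=0$. Consequently, there is one continuous closed curve $\varphi$ in $C$ such that $x_k-\varphi(\theta_k)\rightharpoonup0$ for all $x_1\in C$ and all $\theta_1$.

## 4. Applications to evolution equations

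Let $A$ be a maximal monotone operator in $\mathcal H$, and let $f:\mathbb R\to\mathcal H$ be almost periodic in the sense of Bohr. Consider

$$u'+Au\ni f. \tag{9}$$

Solutions are understood as weak solutions in the sense of Brézis (1973). We use the following facts from Chapters 2 and 3 of that book.

The set $C=\overline{D(A)}$ is convex, and each initial value in $C$ determines a unique solution. Solutions $u,\tilde u$ with forcing terms $f,\tilde f$ satisfy

$$\|u(t)-\tilde u(t)\|\le\|u(0)-\tilde u(0)\|+\int_0^t\|f-\tilde f\|. \tag{10}$$

If $A=\partial g$, with $g$ proper, convex and lower semicontinuous, then solutions are locally absolutely continuous for $t>0$ and satisfy (9) almost everywhere. Moreover, $\int_0^2t\|u'\|^2dt$ is bounded in terms of $g$, $\|u(0)\|$ and $\sup\|f\|$ (Brézis, 1973, Theorem 3.6). In this case a bounded solution therefore satisfies

$$\sup_{t\ge1}\int_t^{t+1}\|u'\|^2<\infty. \tag{11}$$

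**COROLLARY 2** *Suppose that* (9) *has a solution which is bounded on $[0,\infty)$. Then it has an almost periodic solution on $\mathbb R$. If, in addition, $A=\partial g$, then for every solution $u$ there is an almost periodic solution $p$ such that $u(t)-p(t)\rightharpoonup0$ as $t\to\infty$.*

*Proof.* Let $\Omega$ be the uniform closure of the integer translates of $f$, and let $\sigma$ be the translation by $1$. Then $\Omega$ is compact and $\sigma$ is an isometry with a dense orbit, so $\sigma$ is minimal. Let $U_\omega x$ be the value at time $1$ of the solution with forcing $\omega$ and initial value $x$. By (10), Theorem 1 applies.

For any invariant section $\varphi$, the conditions $p(k)=\varphi(\sigma^kf)$, $k\in\mathbb Z$, define a solution $p$ on $\mathbb R$. For an integer $\tau$, (10) gives
$$\sup_t\|p(t+\tau)-p(t)\|\le\sup_\omega\|\varphi(\sigma^\tau\omega)-\varphi(\omega)\|+d(\sigma^\tau f,f).$$
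Since $d(\sigma^\tau\omega,\omega)=d(\sigma^\tau f,f)$ for all $\omega$, the right-hand side is below any given $\varepsilon>0$ for a set of integers $\tau$ with bounded gaps. Hence $p$ is almost periodic.

Now let $A=\partial g$, let $u$ be any solution, and put $y=u-p$. It is enough to prove that

$$\sup_{0\le s\le1}\|y(k+s)-y(k)\|\to0 . \tag{12}$$

Indeed, (12) shows that $(u(k))$ is relatively asymptotically regular. Theorem 1(ii) then gives a section for which $u(k)-p(k)\rightharpoonup0$, and (12), applied to this $p$, completes the proof.

Write $a=f-u'\in\partial g(u)$ and $b=f-p'\in\partial g(p)$, so that $y'=b-a$. The function $e=\langle a-b,y\rangle=-\frac12(\|y\|^2)'$ is nonnegative and integrable on $[1,\infty)$. Put
$$m_u(s,t)=\langle a(s)-a(t),u(s)-u(t)\rangle\ge0,$$
and define $m_p$ in the same way from $b$ and $p$. Adding the subgradient inequalities along the cycle $u(t),p(t),u(s)$, we get
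$$\langle y'(t),u(s)-u(t)\rangle\le e(t)+m_u(s,t).$$
Exchange $u$ and $p$, and add the two inequalities. For almost all $s,t$ this gives

$$\langle y'(t),y(s)-y(t)\rangle\le2e(t)+m_u(s,t)+m_p(s,t). \tag{13}$$

Let $0<h\le\eta\le1$, and let $\kappa$ be the modulus of continuity of $f$. Below, $B$ denotes constants independent of $h$, $\eta$ and $k\ge3$. With $\Delta_hu(s)=u(s)-u(s-h)$ we have
$$m_u(s,s-h)=\langle\Delta_hf,\Delta_hu\rangle-\tfrac12\tfrac{d}{ds}\|\Delta_hu\|^2,\qquad\int_{k-1}^{k+2}\|\Delta_hu\|^2\le Bh^2,$$
where the estimate follows from (11). Multiply the identity by the piecewise affine function which equals $1$ on $[k,k+1]$ and $0$ outside $(k-1,k+2)$, and integrate by parts. We obtain
$$\int_k^{k+1}m_u(s,s-h)\,ds\le Bh(\kappa(\eta)+\eta).$$
The same estimate holds for $m_p$. Since
$$\|\Delta_\eta y(s)\|^2=2\int_0^\eta\langle y'(s-h),\Delta_hy(s)\rangle\,dh,$$
inequality (13) and the integrability of $e$ yield
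$$\limsup_k\int_k^{k+1}\|\Delta_\eta y\|^2\le B\eta^2(\kappa(\eta)+\eta).$$
The mean $y_\eta(s)=\eta^{-1}\int_{s-\eta}^sy$ has derivative $\Delta_\eta y/\eta$, and $\|y_\eta(s)-y(s)\|\le B\sqrt\eta$ for $s\ge2$ by (11). So the upper limit of the expression in (12) is at most $B\sqrt{\kappa(\eta)+\eta}$. Letting $\eta\to0$ proves (12). ■

For general $A$, one might hope that solutions with relatively compact range are at least asymptotically almost periodic, possibly with new frequencies. This is true in dimension two (Haraux, 1987), and the general case is posed as an open problem in Haraux (2015). The following example shows that it fails in $\mathbb R^{11}$. We do not settle the dimensions from $3$ to $10$.

**EXAMPLE 4** We combine parallel transport on a sphere with a rough embedding of the phase, in the spirit of Whitney (1935). Put
$$\Theta(t)=\frac12\sum_{j\ge1}\sin(2^{-j}t),\qquad h=\Theta',\qquad n(t)=\big(\sqrt{1-h^2}\cos t,\ \sqrt{1-h^2}\sin t,\ h\big).$$
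Then $|h|\le\frac12$, and $n'$ and $n''$ are bounded. Let $z$ solve $z'=-\langle z,n'\rangle n$, where $z(0)$ is a unit vector orthogonal to $n(0)$. Then $z(t)\perp n(t)$ and $\|z(t)\|=1$ for all $t$.

Define $\psi:\mathbb R\to\mathbb C^4=\mathbb R^8$ by
$$\psi_0(t)=e^{it},\qquad\psi_l(t)=\sum_{j\ge1,\ j\equiv l\ (\mathrm{mod}\ 3)}2^{-j/2}\exp(i2^{-j}t),\quad l=1,2,3.$$
Both $\psi$ and $\psi'$ are almost periodic. We claim that, for some constant $K$ and all $s,t$,

$$|\langle z'(t)-z'(s),z(t)-z(s)\rangle|\le K\delta^2,\qquad\text{where }\delta=\|\psi(t)-\psi(s)\|. \tag{14}$$

All constants implied below are independent of $s$ and $t$. Write $t=\tilde s+\tau$, where $\tilde s=s+2\pi N$, $N\in\mathbb Z$ and $|\tau|\le\pi$. The coordinate $\psi_0$ gives $\tau=O(\delta)$. Since $\psi$ is Lipschitz, also $\|\psi(\tilde s)-\psi(s)\|=O(\delta)$.

If $N\ne0$, write $N$ as $2^{r-1}$ times an odd number. When $s$ is replaced by $\tilde s$, the terms with $j<r$ do not change, and the term with $j=r$ changes sign. As $\sum_{q\ge1}2^{-3q/2}<\frac34$, we get
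$$\|\psi(\tilde s)-\psi(s)\|\ge\tfrac12\,2^{-r/2},\qquad|h(\tilde s)-h(s)|+|h'(\tilde s)-h'(s)|\le4\cdot2^{-r}.$$
Hence $n(\tilde s)-n(s)$ and $n'(\tilde s)-n'(s)$ are $O(\delta^2)$. For $N=0$ this is trivial. Taylor's formula now gives
$$\Delta:=n(t)-n(s)=\tau n'(t)+O(\delta^2),\qquad n'(s)=n'(t)+O(\delta).$$
Since $z\perp n$, the scalar product in (14) equals
$$\langle z(t),n'(t)\rangle\langle\Delta,z(s)\rangle-\langle z(s),n'(s)\rangle\langle\Delta,z(t)\rangle .$$
The terms of first order in $\tau$ cancel, and (14) follows.

By (14), the set of pairs $\big((z(t),\psi(t)),\,(-z'(t),K\psi(t))\big)$, $t\in\mathbb R$, is monotone in $\mathbb R^{11}\times\mathbb R^{11}$. Let $A$ be a maximal monotone extension of it. Then $u=(z,\psi)$ is a bounded solution of (9) with the almost periodic forcing $f=(0,\psi'+K\psi)$.

It remains to show that $u$ is not asymptotically almost periodic. The vectors $e_1=(-\sin t,\cos t,0)$ and $e_2=n\times e_1$ form an almost periodic orthonormal basis of $n^\perp$, and $\langle e_1',e_2\rangle=h$. Therefore $\zeta=\langle z,e_1\rangle+i\langle z,e_2\rangle$ satisfies $\zeta'=-ih\zeta$, i.e., $\zeta=\zeta(0)e^{-i\Theta}$.

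Suppose that $u$ is asymptotically almost periodic. Then so is $\zeta$, and its translates by $t_m=2\pi2^m$ have a subsequence which converges uniformly on $[0,\infty)$. Thus, for some $l>m$, the continuous function
$$G(t)=\Theta(t+t_l)-\Theta(t+t_m)$$
stays within $\frac14$ of a single constant $c\in2\pi\mathbb Z$ on $[0,\infty)$. But $G$ is a uniformly convergent trigonometric series whose term of frequency $2^{-m-1}$ is $\sin(2^{-m-1}t)$. The mean value of $(G(t)-c)\sin(2^{-m-1}t)$ is therefore $\frac12$, which is a contradiction.
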